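# Tacit: Verifiable Randomized Response with One Group Element per Report

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized response protects a user's bit by flipping it at random, and a dishonest user gains influence by skipping the flip. Verity, a protocol of Bell-Clark et al., removes this advantage using threshold homomorphic encryption, zero-knowledge proofs and an interactive setup for each user. We realize the same ideal functionality with no homomorphic encryption, no proofs from users and no per-user setup. The server publishes one key. For every fixed $\epsilon>0$, a report is one group element and $O(\kappa)$ bits, where $\kappa$ is the security parameter. Reports take 33 to 36 bytes at parameters where a Verity report exceeds 80 MB.

Security holds in the programmable random oracle model, with static corruptions and secure channels. It rests on the decisional Diffie–Hellman (DDH) assumption against malicious users, and it is statistical against a malicious server. We also show that, without per-user setup, reports need $\kappa-O(\log\kappa)$ bits to withstand attacks of time $2^\kappa$. Our length is therefore optimal up to a constant factor if DDH is exponentially hard.

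## 1 Introduction

In local differential privacy (LDP), users randomize their own data and a server rescales the aggregate to recover the signal. Rescaling also magnifies dishonest reports. For small $\epsilon$, a coalition of $m$ users can shift a count by order $m/\epsilon$, while false inputs alone shift it by at most $m$ [3].

Bell-Clark, Gascón, Li, Raykova and Roy Chowdhury [1] close this gap for randomized response (RR) [2]. Their Theorem 6 shows that Verity emulates a trusted party who flips each submitted bit and gives the result only to the server. A Verity report is a single message. In their benchmarks it exceeds 80 MB and takes over twenty minutes to produce, after a setup of about 9 GB per user. Citing this cost, Sun, Imola and He [6] recently gave up on hiding the noise, and accepted that users may discard unfavorable reports.

We show that the full guarantee of Verity is available at the length of one group element and a few bits.

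**Security Model.** The adversary may corrupt the server, any set of users, or both, before the execution starts. It may learn the server's outputs as they appear. We assume secure channels and programmable random oracles. As in Verity, users choose their own inputs. We do not address the authorized-input protocol Verity-Auth.

### Our Contributions

**Tacit.** Our main result, Theorem 1, realizes the functionality of [1, Theorem 6] under DDH, with the following improvements.

- *Short reports.* At Verity's flip probabilities $2^{-k}$, a report is one group element and $2^{k-1}$ bits. It carries no proof, and the server accepts every report that parses.
- *No per-user setup.* One public key serves all users and all rounds. Users keep no secrets between reports.
- *Every privacy level.* Verity flips with probability $2^{-k}$, which forces $\epsilon\ge\ln3$. There the rescaling factor is at most 2. Tacit handles every fixed real $\epsilon>0$, including the small values where poisoning is most damaging, with one group element and $O(\kappa)$ bits.
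- *Statistical privacy.* The server may have unlimited computing time, provided it makes polynomially many oracle queries.

**A variant from CDH.** With more group elements per report, computational Diffie–Hellman (CDH) suffices, privacy is perfect, and no party sends a proof (Theorem 2).

**Optimality.** For fixed $\epsilon$, any one-message protocol with $\ell$-bit reports and no per-user setup is broken by $O(2^\ell)$ runs of its own user algorithm (Theorem 3).

Our costs grow exponentially in $k$, whereas Verity's grow polynomially. The sizes we quote are computed from the protocol, which we have not implemented.

## 2 Background

### 2.1 Local Differential Privacy

A mechanism is $\epsilon$-LDP if changing its input changes the probability of any output by a factor of at most $e^\epsilon$. We write bits as signs. RR maps $x\in\{\pm1\}$ to $x\chi$, where the noise $\chi\in\{\pm1\}$ equals $-1$ with probability $\rho=1/(1+e^\epsilon)$. This mechanism is $\epsilon$-LDP. Put
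$$\gamma=\mathbb E[\chi]=1-2\rho\in(0,1).$$
As usual for RR, algorithms may toss coins whose real biases are determined by $\gamma$.

### 2.2 Cryptographic Primitives

**Groups.** Let $\mathbb G$ be an additive group of prime order $q=2^{\Theta(\kappa)}$, with generator $P$ and elements of $O(\kappa)$ bits. For uniform $\alpha,\alpha'\in\mathbb F_q$, CDH says that $\alpha\alpha'P$ is hard to compute from $(\alpha P,\alpha'P)$. DDH says that it is hard to distinguish from a uniform element. For $s=(s',s'')\in\mathbb F_q^2$ and $R\in\mathbb G$, write $sR=(s'R,s''R)\in\mathbb G^2$.

**Random Oracles.** We use independent oracles $H$ with values in $\{\pm1\}$ and $H'$ with values in $\mathbb F_q$. A third oracle supplies uniform public elements $Q_1,Q_2,\dots\in\mathbb G$. Set $Q_0=P$.

**Threshold Formulas.** These are formulas in which each gate tests whether at least $\theta\ge1$ of its inputs are true. We write $[\cdot]$ for the truth value of a condition.

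## 3 Problem Overview

### 3.1 Problem Setting

Each report has a *tag* $t$, consisting of the user's identity and a round number. The target is the functionality of [1, Fig. 5], with tags added for repeated use and with $\rho$ arbitrary.

> **Functionality $\mathsf{RR}_\gamma$.** On receiving $(t,x)$ from the owner of an unused tag $t$, sample fresh noise $\chi$ of mean $\gamma$. Send $(t,x\chi)$ to the server, and nothing to the user.

### 3.2 Security Model

We use universally composable simulation [23], with static malicious corruptions and private authenticated channels. The environment chooses honest inputs, sees outputs immediately, and talks to the adversary throughout. It reaches the random oracles through the adversary, and the simulator may program them. The *error* of a simulation is the environment's distinguishing advantage.

## 4 Tacit: One Group Element per Report

### 4.1 Technical Intuition

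Every report determines a collection of random signs, which we call *pads*. The server can compute all of them. The user can compute only some, and the server cannot tell which.

Take $\rho=1/4$, and suppose the user can learn one of $k_0,k_1$ and one of $k_0',k_1'$. The server computes the sign
$$G=\tfrac12\,(k_0k_0'+k_1k_0'+k_0k_1'-k_1k_1').$$
Whatever the pads are, exactly three of the four signed terms equal $G$. The user learns a random term $g$ and sends $xg$, and the server outputs $xgG$. This is exactly RR. A cheating user can do no better, since $G$ has conditional mean $\pm\frac12$ given one pad from each pair.

For general $\gamma$, the pads steer the server down a binary tree to a hidden leaf. The user's bit arrives intact if the user knows the pad at that leaf, and is randomized otherwise. Linear equations limit the set of known leaves to total weight $\gamma$. A single commitment encodes all of the user's choices.

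### 4.2 Workflow

**Layouts.** In a full binary tree, give leaf $j$ the weight $2^{-\mathrm{depth}(j)}$. Write $u0,u1$ for the children of an internal node $u$.

**Definition 1.** Let $\gamma\le\gamma^+\le1$. A *$(\gamma,\gamma^+)$-layout* consists of a tree with $B$ leaves, a threshold formula $F$ on sets of leaves, and an efficiently samplable distribution $\mu$ on such sets, satisfying:

1. For $S\sim\mu$, always $F(S)=0$, and $\Pr[j\in S]=\gamma$ for every leaf $j$.
2. Every set $S$ with $F(S)=0$ has weight at most $\gamma^+$.

**Lemma 1.**

(a) If $\gamma=\theta/2^h$ for integers $\theta,h$, there is a $(\gamma,\gamma)$-layout with $B=2^h$ and a single gate.

(b) For any $\gamma$ and any integer $L$ with $2^{-L}\le1-\gamma$, there is a $(\gamma,\gamma+2^{-L})$-layout with $B=DL+1$ and formula size $O(DL^2)$, where $D<6/\min(\gamma,1-\gamma)$.

The constructions are in App. A.

**Positions and Equations.** A *position* is either a leaf or a pair $(u,\beta)$, with $u$ an internal node and $\beta\in\{0,1\}$. A set of positions is *legal* if its leaves form a set $S$ with $F(S)=0$, and it never contains both $(u,0)$ and $(u,1)$.

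Each position $p$ gets a list $\mathcal E_p$ of affine forms over $\mathbb F_q$, in variables $w=(c,a)\in\mathbb F_q^N$.

- Each internal node $u$ has a variable $a_u$. The list $\mathcal E_{(u,\beta)}$ holds the single form $a_u-\beta$.
- The output wire of $F$ gets the constant form $1$. A gate with threshold $\theta$ and output form $f$ introduces fresh variables $c_1,\dots,c_{\theta-1}$, and its $i$-th input wire gets the form $f+\sum_{l=1}^{\theta-1}c_l\,i^l$. The list $\mathcal E_j$ holds the forms on all input wires labeled by leaf $j$. It may be empty.

**Lemma 2.**

(a) If $F(S)=0$, one can efficiently find $c$ at which every form of every leaf in $S$ vanishes.

(b) If a set of positions is not legal, one can efficiently express the constant $1$ as a linear combination of its forms.

**Setup Phase.** The server samples $\mathsf{sk}=(s_1,\dots,s_N,\zeta)$ uniformly from $(\mathbb F_q^2)^{N+1}$ and sets $Z=\zeta P$. It publishes $E=\Phi(\mathsf{sk})$, where the injective linear map $\Phi$ is given by
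$$E_{ij}=s_jQ_i+[i=j]\,Z\qquad(0\le i\le N,\ 1\le j\le N).$$
Call a key *well formed* if it lies in the image of $\Phi$. To prove this, the server samples a uniform $\omega$ in the domain of $\Phi$ and publishes
$$\mathsf{ch}=H'(E,\Phi(\omega)),\qquad \sigma=\omega+\mathsf{ch}\cdot\mathsf{sk}.$$
A user reports only if $\mathsf{ch}=H'(E,\Phi(\sigma)-\mathsf{ch}\cdot E)$.

For $R\in\mathbb G$ and an affine form $f(w)=f_0+\sum_{j\ge1}f_jw_j$, define the *label*
$$\Lambda_f(R)=\sum_{j\ge1}f_j\,s_jR-f_0Z.$$
It is linear in $f$, and the constant form $1$ has label $-Z$. The *pads* of $(t,R)$ are
$$k_p=H\big(t,R,p,(\Lambda_f(R))_{f\in\mathcal E_p}\big).$$

**Reporting Phase.** A user with tag $t$ and input $x$ proceeds as follows.

1. Sample $S\sim\mu$, take $c$ from Lemma 2(a), and sample uniform bits $a_u$. Put $w=(c,a)$. For uniform $r\in\mathbb F_q$, compute
$$R=rQ_0+\sum_{i\ge1}w_iQ_i,\qquad U_j=rE_{0j}+\sum_{i\ge1}w_iE_{ij}=s_jR+w_jZ.$$
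2. Since $\sum_{j\ge1}f_jU_j=\Lambda_f(R)+f(w)Z$, the user knows the label of every form vanishing at $w$. Compute $k_j$ for each $j\in S$, and $k_{u,a_u}$ for each $u$.
3. Set $g_j=k_j$ for $j\in S$. For every other leaf, let $g_j$ be an independent uniform sign.
4. Working upward through the internal nodes, set
$$\Delta_u=[g_{u0}\ne g_{u1}],\qquad d_u=a_u\oplus\Delta_u,\qquad g_u=k_{u,a_u}\,g_{u0}.$$
5. Send $(R,d,b)$, where $b=x\,g_{\rm root}$.

The tree has $B-1$ internal nodes, so the report is one group element and $B$ bits.

**Decoding Phase.** On the first report that parses for tag $t$, the server sets $G_j=k_j$ at the leaves. At internal nodes it sets $z_u=[k_{u,0}\ne k_{u,1}]$ and
$$G_u=k_{u,d_u}\,G_{uz_u}=\frac{k_{u,d_u}+k_{u,1-d_u}}2\,G_{u0}+\frac{k_{u,d_u}-k_{u,1-d_u}}2\,G_{u1}.\tag{1}$$
It outputs $y=bG$, where $G=G_{\rm root}$.

## 5 Drop Out Attacks

A malicious user may generate many candidate reports, inspect their pads, and send the best one or none. The next bound holds for every value of the inspected pads, so such selection cannot push the bias beyond $\gamma^+$.

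**Lemma 3.** Let the pads be independent uniform signs, and let $\tau$ assign values to the pads in a legal set. For all $d$ and $b$, the quantity $M(\tau)=\mathbb E[bG\mid\tau]$ is efficiently computable and satisfies $|M(\tau)|\le\gamma^+$.

A bound on the bias is not yet a simulation. A user could submit a report, learn the server's output, and only then query its pads. The simulator must answer those queries consistently with an output it never sees. It does so by sampling answers conditioned on the input it submitted, which is a Doob transform of the martingale $M$.

## 6 Security Analysis

Two lemmas drive the analysis. The first says that an honest report is a randomized function of the RR output.

**Lemma 4.** Fix any function $H$, any elements $Q_i$, a well-formed key, a tag and an input $x$. The honest report is distributed as $(R,d,x\chi G)$, where $R$ and $d$ are uniform, $\chi$ has mean $\gamma$, and the three are independent. Here $G$ is computed from $(t,R,d)$ by (1).

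The second, together with Lemma 2(b), confines users to legal sets.

**Lemma 5.** Assume DDH. An efficient algorithm is given the $Q_i$, an honestly generated $E$, and an oracle that tests whether $U=\Lambda_f(R)$ for triples $(R,f,U)$ of its choice. It outputs $Z$ with negligible probability.

**Theorem 1 (Tacit).** Fix $\epsilon>0$ and a polynomial-size $(\gamma,\gamma^+)$-layout. In the model of Sec. 3.2, Tacit simulates $\mathsf{RR}_\gamma$ with the following errors, using efficient simulators that do not rewind.

1. If the server is corrupted, the error is at most $T/q$, where $T$ counts all oracle queries in the execution. No computational assumption is needed. Under a well-formed key, the entire report is $\epsilon$-LDP for every fixed $H$.
2. If the server is honest, the adversary and environment are efficient, and DDH holds, the error is at most $\mathrm{negl}(\kappa)+m(\gamma^+-\gamma)/2$. Here $m$ bounds the number of reports from corrupted users.

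In particular, $\mathsf{RR}_\gamma$ is realized with negligible error by reports of one group element and

- $2^h$ bits, if $\gamma=\theta/2^h$, which gives $2^{k-1}$ bits for $\rho=2^{-k}$;
- $O(\kappa)$ bits, for every fixed $\epsilon>0$, by taking $L=\kappa$ in Lemma 1(b).

**Theorem 2 (CDH variant).** With the same layout and model, there is a protocol whose public key is two group elements with no proof, and whose reports are $N$ group elements and $B$ bits. Part 1 of Theorem 1 holds for it with error zero, and part 2 holds under CDH.

**Theorem 3 (Lower bound).** Consider any one-message protocol for $\mathsf{RR}_\gamma$ in this model with at most $2^\ell$ possible reports. Suppose a report is computed from public data, the tag, the input and fresh coins, with access to the oracles. For any choice of simulators, there is an environment with output in $[-1,1]$ whose real and ideal expectations differ by at least $\gamma(1-\gamma)/12$. It runs the user algorithm $O\big(2^\ell/(\gamma(1-\gamma))^2\big)$ times.

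For fixed $\epsilon$ and polynomial-time honest parties, resisting time $2^\kappa$ thus requires $\ell\ge\kappa-O(\log\kappa)$. Our reduction loses only polynomial factors. If DDH needs time $q^{\Omega(1)}$ to gain advantage $q^{-\Omega(1)}$, Theorem 1 matches this bound up to a constant factor.

The proofs are in App. B. App. C extends the protocol to $r$-ary RR, for $r$ a power of two.

## 7 Robustness Analysis

Suppose $n$ users report at most once each, and $s$ of them hold $-1$. The server estimates $s$ by $\hat s=\sum_i(1-y_i/\gamma)/2$, summed over the reports received.

**Lemma 6.** Assume the hypotheses of Theorem 1(2), with $\gamma^+-\gamma$ negligible. Suppose $m$ users are corrupted and all others report. Except with probability $\delta+\mathrm{negl}(\kappa)$,
$$|\hat s-s|\le m+\gamma^{-1}\sqrt{n\ln(2/\delta)/2}.$$

*Proof.* Pass to the ideal world. Substituted and withheld inputs change the count by at most $m$. Given the past, each summand has mean $(1-x_i)/2$ for the submitted input $x_i$, and lies in an interval of length $1/\gamma$. Apply the Azuma–Hoeffding inequality. ∎

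This is the bound of [1, Lemma 10], now at every fixed $\epsilon$.

## 8 Concrete Costs

The key has $2N(N+1)$ group elements and $2N+3$ scalars. For $\rho=2^{-k}$ we have $N=2^k-2$. A user performs $O(N^2)$ scalar multiplications. The server performs $O(k)$ per report, since it needs only the pads along one path.

The table assumes 32-byte elements and scalars. The Verity figures come from [1, Table 3].

| $k$ | Verity key generation, per user | Verity report | Tacit key, shared | Tacit report |
|---|---|---|---|---|
| 2 | 9127 MB | 84 MB | 608 B | 33 B |
| 4 | 9301 MB | 86 MB | 14.4 KB | 33 B |
| 6 | 9476 MB | 88 MB | 254 KB | 36 B |

Verity can pack $2^{13}$ reports of one user into a message, which brings it to about 10 KB each. Under Lemma 1(b) we have $N=O(DL^2)$, so keys are polynomial but large. In practice one would choose a dyadic $\gamma$.

## 9 Related Work

**Verifiable LDP.** Ambainis, Jakobsson and Lipmaa [4] already hid the output from the user and gave statistical privacy. Their oblivious transfer (OT) protocol needs a fresh server message for each report. The reply contains proofs, and its number of group elements is linear in the denominator of $\rho$. Their coin-flipping protocol reduces this dependence but also needs interaction and proofs. Kato et al. [5] extend the OT approach to larger domains.

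Sun, Imola and He [6] use three messages and allow selective dropout. Bontekoe et al. [7] assume authenticated inputs, and Noisette [8] certifies noise sampling. Theorem 3 is a time-bounded relative of the attack of Cheu, Smith and Ullman [3].

**General Secure Computation.** Feasibility without homomorphic encryption also follows from reusable non-interactive secure computation [9], applied to a circuit that derives the noise from a pseudorandom function. Reports then grow with that circuit. Pseudorandom correlation functions [10] can amortize communication once each user holds a correlated key, a setting that Theorem 3 does not cover. We know of no earlier realization of $\mathsf{RR}_\gamma$ with $O(\kappa)$-bit reports and no per-user setup.

**Origins of the Techniques.** Limiting which Diffie–Hellman values a party can know comes from non-interactive and fractional OT [11, 12]. Step 4 of the reporting phase is a form of OT reversal [13]. The key $E$ has the matrix form used for lossy functions and trapdoor hashing [14, 15], and its proof is of Chaum–Pedersen type [18]. The doubled key and its test are the twinning technique of Cash, Kiltz and Shoup [16].

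The affine forms are Benaloh–Leichter secret sharing with Shamir gates [17]. The four-term identity in Sec. 4.1 is the CHSH expression [19]. Information-theoretic reductions among OT and noisy channels are studied in [20, 21, 22].

## A Arbitrary Flip Probabilities

*Proof of Lemma 1.* For (a), take the complete tree of depth $h$. Let $\mu$ be uniform on sets of $\theta$ leaves, and let $F(S)=[|S|\ge\theta+1]$. Both conditions are immediate.

For (b), let $D$ be the least power of two with $3\le\gamma D\le D-3$.

*The tree.* Start with a path of $L$ internal nodes descending from the root. The left subtree of its $l$-th node is a complete tree with $D$ leaves, called block $l$. The right child of its last node is a leaf $*$. Leaves in block $l$ have weight $2^{-l}/D$, and $*$ has weight $2^{-L}$.

*The distribution.* For $0\le l\le L$, put $\xi_l=\gamma D(2^l-1)$ and $\theta_l=\lfloor\xi_l\rfloor$. Sample independent bits $\beta_l$ of mean $\xi_l-\theta_l$, noting that $\theta_0=\beta_0=0$. For $l\ge1$ set
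$$n_l=(\theta_l+\beta_l)-2(\theta_{l-1}+\beta_{l-1}).$$
Since $\xi_l-2\xi_{l-1}=\gamma D$, we have $\mathbb E[n_l]=\gamma D$ and $|n_l-\gamma D|<3$. Hence $0\le n_l\le D$. Let $S$ contain a uniform set of $n_l$ leaves from each block $l$, and contain $*$ with probability $\gamma$. Every leaf then lies in $S$ with probability $\gamma$.

*The formula.* Put $\nu_l=\theta_l-2\theta_{l-1}$. It lies strictly between $\gamma D-1$ and $\gamma D+2$, so $3\le\nu_l\le D-2$. For an arbitrary set $S$, let $n_l$ now count its leaves in block $l$. Define $C_0=0$ and
$$C_l=[n_l\ge\nu_l+1]\vee\big(C_{l-1}\wedge[n_l\ge\nu_l-1]\big),$$
$$V_l=[n_l\ge\nu_l+2]\vee\big(C_{l-1}\wedge[n_l\ge\nu_l]\big).$$
Let $F=\bigvee_lV_l$, dropping the terms that contain $C_0$. Each $V_l$ unfolds into a formula of size $O(Dl)$, so $F$ has size $O(DL^2)$. Writing $e_l=2C_{l-1}+n_l-\nu_l$, we have $C_l=[e_l\ge1]$ and $V_l=[e_l\ge2]$.

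*Condition 1.* For $S\sim\mu$, induction gives $e_l=C_l=\beta_l$ for all $l$. Thus $F(S)=0$.

*Condition 2.* If $F(S)=0$, then $e_l\le1$, and hence $e_l\le C_l$, for all $l$. This says that
$$n_l\le(\theta_l+C_l)-2(\theta_{l-1}+C_{l-1}).$$
Multiply by $2^{-l}$ and sum. The right side telescopes, giving
$$\sum_l2^{-l}n_l\le2^{-L}(\theta_L+C_L)\le2^{-L}\big(\gamma D(2^L-1)+1\big)\le\gamma D.$$
So the blocks contribute weight at most $\gamma$, and $*$ contributes at most $2^{-L}$. ∎

## B Proofs

### B.1 Lemma 2

(a) Evaluate $F$ on $S$. We assign values to the forms from the top down, so that every true wire has value zero. The output wire is false, so its value $1$ is allowed.

At a true gate, set the fresh variables to zero. All of its input wires then have value zero. A false gate with threshold $\theta$ has at most $\theta-1$ true inputs. Choose a polynomial of degree below $\theta$ that has the prescribed constant term and vanishes at their indices. Its other coefficients are the values of the fresh variables.

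(b) If both $(u,0)$ and $(u,1)$ occur, use $a_u-(a_u-1)=1$. Otherwise the leaves in the set satisfy $F$. By Lagrange interpolation, the output form of a true gate is a linear combination of the forms on $\theta$ true inputs. By induction, the form $1$ on the output wire is a combination of the given forms. ∎

### B.2 Lemma 3

Let $M_u=\mathbb E[G_u\mid\tau]$. The two pads at $u$ are independent of each other and of the pads in its subtrees. So (1) holds with $M$ in place of $G$, once unassigned pads are replaced by $0$. This computes $M(\tau)=bM_{\rm root}$.

At most one pad at $u$ is assigned, so $|M_u|\le(|M_{u0}|+|M_{u1}|)/2$. At a leaf, $|M_j|$ is $1$ if its pad is assigned and $0$ otherwise. Therefore $|M_{\rm root}|$ is at most the weight of the assigned leaves, which is at most $\gamma^+$. ∎

### B.3 Lemma 4

The term $rQ_0$ makes $R$ uniform and independent of $(S,c,a)$. Condition on $R$. This fixes every pad, and hence the leaf $J$ reached from the root by moving from $u$ to $uz_u$. Since the key is well formed, the pads computed by the user are correct.

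Fix $S$ and the leaf signs $g_j$ as well. Each $\Delta_u$ depends only on the bits $a_{u'}$ at nodes $u'$ strictly below $u$. The map $a\mapsto d$ is therefore a bijection. So $d$ is uniform and independent of $S$ and the leaf signs.

Now $a_u\ne d_u$ exactly when $\Delta_u=1$. This gives $k_{u,a_u}k_{u,d_u}=(-1)^{z_u\Delta_u}$. Also $g_{uz_u}=(-1)^{z_u\Delta_u}g_{u0}$. Hence
$$g_uG_u=k_{u,a_u}k_{u,d_u}\,g_{u0}\,G_{uz_u}=g_{uz_u}G_{uz_u}.$$
Following the path to $J$ yields $g_{\rm root}G=g_Jk_J$. Call this sign $\chi$. It equals $1$ if $J\in S$ and is uniform otherwise. Its mean is thus $\gamma$ for every $R$, and it is independent of $d$. Finally, $b=xg_{\rm root}=x\chi G$. ∎

### B.4 Lemma 5

Mark the first and second coordinates of all pairs by $'$ and $''$. The key and the labels are computed coordinatewise, and they are linear in the secret key.

We first remove the test oracle. Sample a uniform $\lambda\in\mathbb F_q$ and a uniform one-coordinate key $\mathsf{sk}^*$, and set $\mathsf{sk}''=\mathsf{sk}^*-\lambda\,\mathsf{sk}'$. Then $\mathsf{sk}$ is uniform and independent of $\lambda$. Answer a test $(R,f,U)$ by checking whether
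$$\lambda U'+U''=\Lambda_f^*(R),$$
where $\Lambda^*$ is the label under $\mathsf{sk}^*$.

Correct labels pass. If $X=U-\Lambda_f(R)$ is nonzero, the check passes only when $\lambda X'+X''=0$, which holds for at most one $\lambda$. With the true oracle, all queries are independent of $\lambda$. So over $T$ tests, the two experiments differ with probability at most $T/q$.

The modified experiment can be run from the $Q_i$ and $E'$ alone, because $E''=E^*-\lambda E'$. It remains to show that these hide $Z'$.

Replace the $N^2$ terms $s_j'Q_i$ with $i,j\ge1$ by uniform elements, one at a time. For each replacement, embed a DDH challenge as $(Q_i,\ s'_jP,\ s'_jQ_i)$, and choose $Z'$ and all other discrete logarithms directly. After the last replacement, $E'$ is independent of $Z'$. The success probability is therefore at most $N^2\,\mathrm{Adv}^{\rm DDH}+(T+1)/q$. ∎

### B.5 Theorem 1

**Corrupted server.** Suppose $E$ is not well formed. For each array $A$, at most one value of $\mathsf{ch}$ puts $A+\mathsf{ch}\cdot E$ in the image of $\Phi$. A valid proof requires $H'(E,A)$ to equal that value. Thus honest users accept only well-formed keys, except with probability $T/q$.

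The simulator programs $Q_i=\alpha_iP$ for uniform $\alpha_i$, and checks key proofs as honest users would. Suppose it receives $(t,y)$ from the functionality, for a user who accepted $E$. It samples uniform $d$ and $r$, and sets $R=rP$. It computes
$$s_jR=rE_{0j},\qquad Z=E_{11}-\alpha_1E_{01},$$
and from these all the pads and $G$. It delivers $(R,d,yG)$.

By Lemma 4, this is exactly the real distribution when $E$ is well formed. The same lemma exhibits the report as a post-processing of RR, so the report is $\epsilon$-LDP.

**Honest server.** By Lemma 4, each honest report decodes to $x\chi$, with $\chi$ independent of the key and of $H$. The adversary does not see these reports. We may therefore replace the honest users by the functionality, with no error.

The simulator generates the key and its proof honestly. Call an $H$-query *valid* if it is the input defining a pad of some pair $(t,R)$. Invalid queries receive uniform answers, and repeated queries receive their earlier answers.

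For each pair $(t,R)$, let $\tau$ record the valid queries made so far and their answers. In both worlds, stop the execution just before answering a query that would make the domain of some $\tau$ illegal.

The simulator treats each pair $(t,R)$ as follows.

- Until a report with this pair is accepted, it answers valid queries uniformly.
- When a corrupted user's report $(R,d,b)$ is accepted under tag $t$, it defines $M$ as in Lemma 3 and sets
$$W_x(\tau)=1+xM(\tau)/\gamma^+.$$
It picks $x\in\{\pm1\}$ with probability $W_x(\tau)/2$, and submits $(t,x)$ to the functionality.
- It answers each later valid query so that $\tau$ is extended to $\tau'$ with probability $W_x(\tau')/(2W_x(\tau))$.

These are probability distributions. Lemma 3 gives $W_x\ge0$, and $M(\tau)$ is the average of $M(\tau')$ over the two possible answers. States with $W_x(\tau)=0$ are never reached.

*The stopped executions agree.* For now, let the functionality use noise of mean $\gamma^+$ for corrupted users. Fix the key, the oracles other than $H$, and the answers to invalid queries. Fix also the honest users' noise and the coins of the adversary and environment.

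A transcript then lists the answers to valid queries and the outputs for corrupted tags. It determines which queries and submissions occur. In each world, its probability is a product of one factor per pair $(t,R)$.

Let $\tau$ be the final record of a pair. If the pair was never submitted, its factor is $2^{-|\tau|}$ in both worlds. Suppose it was submitted and the output was $y$. In the real world, the pads must agree with $\tau$ and satisfy $bG=y$. The factor is
$$2^{-|\tau|}\,\frac{1+yM(\tau)}2.$$
In the ideal world, the simulator's ratios telescope, and the factor is
$$\sum_{x=\pm1}2^{-|\tau|}\,\frac{W_x(\tau)}2\cdot\frac{1+\gamma^+xy}2=2^{-|\tau|}\,\frac{1+yM(\tau)}2.$$
The stopped executions therefore have the same distribution, including the probability of stopping.

*Stopping is unlikely.* In the ideal execution, the secret key is used only to prove that $E$ is well formed and to recognize valid queries. Given the inputs of Lemma 5, we can reproduce both uses. First program the third oracle to return the given $Q_i$. For the proof, choose $(\mathsf{ch},\sigma)$ uniformly and program $H'(E,\Phi(\sigma)-\mathsf{ch}\cdot E)=\mathsf{ch}$ before the execution starts. To recognize valid queries, use the test oracle.

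If the execution stops, the queries contain correct labels, for a single $R$, of all forms in an illegal set. By Lemma 2(b) and linearity, a known combination of these labels equals $-Z$. Lemma 5 shows that this has negligible probability.

Finally, change the noise mean for corrupted users from $\gamma^+$ to $\gamma$. Under the optimal coupling, each such output changes with probability $(\gamma^+-\gamma)/2$. This gives the stated error. The report lengths follow from Lemma 1. ∎

### B.6 Theorem 2

The server samples $s_0\in\mathbb F_q^2$ and publishes $E=s_0P$. Every element of $\mathbb G^2$ is a well-formed key. Put $Z=s_0Q_1$.

The user replaces $R$ by the vector with entries $R_j=r_jP-w_jQ_1$, for independent uniform $r_j$. It computes $U_j=r_jE=s_0R_j+w_jZ$. Labels are defined by
$$\Lambda_f(R)=\sum_{j\ge1}f_js_0R_j-f_0Z,$$
and the rest of the protocol is unchanged. The vector $R$ is uniform and independent of $w$, so Lemma 4 still holds.

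Against a corrupted server, the simulator programs $Q_1=\alpha P$ and samples each $R_j$ together with its logarithm. From these it computes $Z=\alpha E$ and each $s_0R_j$. The simulation is perfect.

In Lemma 5, the test oracle is removed by the same argument, since the key and labels are linear in $s_0$. Computing $Z'$ from $(E',Q_1)$ is then the CDH problem. The honest-server simulation is unchanged. ∎

### B.7 Theorem 3

Put $\xi=\gamma(1-\gamma)/4$ and fix a tag. Given the keys and oracles, let $P_+$ and $P_-$ be the report distributions for the two inputs. Anyone can sample from them.

Form empirical distributions $\hat P_\pm$ from $\lceil2^\ell/\xi^2\rceil$ samples each. By Cauchy–Schwarz, each has expected $\ell_1$ error at most $\xi$.

Now generate a fresh report for a uniform input $x$. Let $y'$ be the server's output on it. Let $\phi$ be the sign of $\hat P_+-\hat P_-$ at that report, with ties broken arbitrarily. Missing values count as $0$.

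Conditioned on the keys, oracles and samples, we have $\mathbb E[xy']\le\frac12\|P_+-P_-\|_1$ and
$$\mathbb E[x\phi]\ge\tfrac12\|P_+-P_-\|_1-\|\hat P_+-P_+\|_1-\|\hat P_--P_-\|_1.$$
So in the real world, $\mathbb E[x\phi]\ge\mathbb E[xy']-2\xi$.

An environment can run this experiment with neither party corrupted, or with either one corrupted and following the protocol. It can output $xy'$ in each case, and $x\phi$ or $y'\phi$ when a party is corrupted. The real distribution is the same in all three cases. Let $\eta$ be the largest gap between real and ideal expectations among these environments.

*No corruption.* The real world satisfies $\mathbb E[xy']\ge\gamma-\eta$. Hence it also satisfies $\mathbb E[x\phi]\ge\gamma-\eta-2\xi$.

*Corrupted server.* In the ideal world, $(y',\phi)$ depends on $x$ only through the functionality's output $y$, and $\mathbb E[x\mid y]=\gamma y$. Therefore
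$$\gamma\,\mathbb E[yy']\ge\gamma-2\eta,\qquad \gamma\,\mathbb E[y\phi]\ge\gamma-2\eta-2\xi.$$
Expanding $(1-yy')(1-y\phi)\ge0$ gives $y'\phi\ge yy'+y\phi-1$. Returning to the real world,
$$\mathbb E[y'\phi]\ge1-(4\eta+2\xi)/\gamma-\eta.$$

*Corrupted user.* In the ideal world, the functionality's noise is independent of $\phi$ and of the submitted input. So $\mathbb E[y'\phi]\le\gamma$ there, and $\mathbb E[y'\phi]\le\gamma+\eta$ in the real world.

Combining the last two cases gives $\gamma(1-\gamma)\le6\eta+2\xi$. Hence $\eta\ge\gamma(1-\gamma)/12$. ∎

## C Extension to $r$-ary RR

For a domain of size $r$, RR keeps the input with probability $p=(e^\epsilon-1)/(e^\epsilon-1+r)$ and otherwise outputs a uniform value.

**Lemma 7.** In the model of Theorem 1 and under DDH, the following hold with negligible error.

(a) For fixed $\epsilon$ and fixed $r=2^\ell$, $r$-ary RR is realized by one message of $r-1$ group elements and $O(\kappa)$ bits.

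(b) For fixed $\gamma\le1/2$, $\mathsf{RR}_\gamma$ is realized by one message of at most $\log_2(1/\gamma)$ group elements and $O(\kappa+\log(1/\gamma))$ bits, with an absolute implied constant.

*Proof.* Write bits additively, and let $A$ be a surjective linear map over $\mathbb F_2$. The user picks a uniform preimage $v$ of its input $x$. It reports each coordinate of $v$ through its own instance of Tacit, all in one message. Instances have independent keys and oracles. If every coordinate parses, the server applies $A$ to the decoded vector. By composition [23], we may treat the instances as ideal, with noise vector $e$.

This realizes the map $x\mapsto x+Ae$. A corrupted user who submits $v$ is simulated by submitting $Av$. A corrupted server sees $v+e$, which is a uniform preimage of $x+Ae$ and can be sampled from that value.

For (a), let the columns of $A$ be all nonzero vectors of $\mathbb F_2^\ell$. Give every instance the parameter $p^{2/r}$. Each nontrivial character of $\mathbb F_2^\ell$ equals $-1$ on exactly $r/2$ columns, so its mean at $Ae$ is $p$. These are the Fourier coefficients of the $r$-ary noise.

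For (b), write $\gamma=2^{-i}\gamma_0$ with $1/4<\gamma_0\le1/2$, and let $A$ be the parity of $i+1$ bits. Use $i$ instances with parameter $1/2$ and one with parameter $\gamma_0$. The parameters multiply to $\gamma$. The first $i$ instances have $B=2$, and the last has $D\le16$. ∎
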